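# A Polynomial-Time Approximation Scheme for Multivariate Performance Measures under Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a polynomial-time learning algorithm that competes with the best linear rule on all monotone contingency-table measures and on ROCArea at once. It returns one scoring function. For every linear classifier, some threshold on this function matches both its false positives and its false negatives within a factor $1+\epsilon$, up to an inverse polynomial additive term. The labels are arbitrary. The features may follow any mixture of a fixed number of log-concave distributions, with no conditions on weights, covariances, or separation.

## 1. Introduction

Joachims (2005) showed that a convex upper bound on any contingency-table loss, or on the ROCArea loss, can be minimized in polynomial time. This does not say how good the resulting rule is. Let $x$ be standard Gaussian, and let the positives be the points with $|x_1|\ge t$ for a large $t$. On a sample closed under $x\mapsto -x$, symmetry and strict convexity force the multivariate SVM to return a constant score. Yet the linear rule $x_1\ge t$ has $F_1$-score $2/3$. Can the measure itself be optimized in polynomial time?

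Earlier work falls into three groups. The first estimates class probabilities or designs calibrated surrogates (Narasimhan et al., 2014; Koyejo et al., 2014; Bao & Sugiyama, 2020; Fathony & Kolter, 2020). Its guarantees require a model rich enough to approach the unrestricted optimum. The second reduces the measure to cost-sensitive classification (Parambath et al., 2014; Mao et al., 2025), which leaves a hard problem to be solved. Indeed, without a condition on the features, even error rate admits no constant-factor approximation, assuming that random XOR formulas are hard to refute (Daniely, 2016).

The third group restricts the feature distribution and allows arbitrary labels. For error rate under one log-concave distribution, additive approximations (Kalai et al., 2008) and constant factors (Awasthi et al., 2017; Zheng, 2026) are known. Daniely (2015) obtained the factor $1+\epsilon$ for unbiased hyperplanes on the sphere and asked for log-concave extensions. That factor is now known for biased hyperplanes under a Gaussian (arXiv:2612.46328, Theorem 5.3). Diakonikolas et al. (2026) reach it under one log-concave distribution, in a partial-learning model, at a cost quasi-polynomial in the inverse additive error. Diakonikolas et al. (2024) treat one-sided errors under a Gaussian. None of these results covers mixtures, or gives a relative guarantee for both types of error.

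In this paper, we obtain both. Controlling the two errors separately is what makes the guarantee apply to non-linear measures and rare classes. Mixtures are needed to describe even two Gaussian classes, and they raise a new difficulty. A component can be almost flat in an unknown direction, so that no polynomial of bounded degree approximates a halfspace. Moreover, overlapping components need not be identifiable.

Our algorithm never recovers the components. It cuts the feature space by hyperplanes, using tests on the data which certify that a cut makes progress in separating either the classes or the hidden components. When it finds no such cut, a weighted polynomial SVM is nearly optimal on the cell.

## 2. Approximating Multivariate Performance Measures

Examples $(X,Y)\in\mathbb R^d\times\{-1,+1\}$ are drawn i.i.d. We identify a classifier with the set $H$ that it labels positive. Its contingency table is determined by $\pi=\Pr(Y=1)$ and
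$$FP(H)=\Pr(X\in H,\,Y=-1),\qquad FN(H)=\Pr(X\notin H,\,Y=1).$$
Call $X$ *$k$-regular* if its density is pointwise within a factor $k$ of a mixture of $k$ log-concave densities. Nothing is assumed about $\Pr(Y\mid X)$. We count real arithmetic operations, and treat matrix eigendecomposition and Gaussian sampling as polynomial-time primitives.

**Theorem 1.** *For every $k$ and $\epsilon\in(0,1]$ there are a constant $C$ and an algorithm with the following property. Given $\tau\in(0,\frac12)$ and examples with $k$-regular features, it uses at most $(d/\tau)^C$ examples and operations. It returns a polynomial-time computable $f:\mathbb R^d\to\mathbb R$ such that $f(X)$ has no atoms. With probability at least $1-\tau$, for every halfspace $H$ there is a threshold $t$ with*
$$FP(\{f>t\})\le(1+\epsilon)FP(H)+\tau,\qquad FN(\{f>t\})\le(1+\epsilon)FN(H)+\tau .$$

The thresholds of $f$ thus form an approximate Pareto set in the sense of Papadimitriou and Yannakakis (2000). Section 6 derives the consequences for particular measures.

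For the analysis, attach to each example its hidden component $Z\in\{1,\dots,k\}$. Given $Z=i$ and $X\in K$, with $K$ convex, the law $\mu$ of $X$ is within a factor $k^2$ of a log-concave law. We use three properties of such $\mu$. They hold in all affine coordinates, with constants independent of $d$.

- **(L1)** A linear function with mean $a$ and standard deviation $\sigma>0$ has density at most $(C/\sigma)e^{-|s-a|/(C\sigma)}$ (see Lovász & Vempala, 2007).
- **(L2)** For each $j$ there is $c_j>0$ such that $\mu(Q\le4c_j\mathbb EQ)\le\frac18$ for all non-zero polynomials $Q\ge0$ of degree at most $2j$ (Carbery & Wright, 2001, Theorem 8).
- **(L3)** Every polynomial satisfies $\operatorname{Var}P\le C\,\|\operatorname{Cov}\mu\|\;\mathbb E|\nabla P|^2$. This is the recently proved Kannan–Lovász–Simonovits inequality (Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian & Kasiviswanathan, 2026).

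The sources treat log-concave laws. A bounded change of density changes probabilities, variances, and expectations of non-negative functions by bounded factors, so the properties carry over.

Suppose a linear function $s$ falls in an interval $I$ of length $\ell$ with probability at least $b$. By (L1), $\sigma\le C\ell/b$, and the mean lies within $O_b(\sigma)$ of $I$. Hence
$$\mu(\operatorname{dist}(s,I)\ge R\ell)\le C_b\,e^{-R/C_b}\qquad\text{for all }R>0. \tag{1}$$

From now on, a *constant* depends only on $k$ and $\epsilon$, and *polynomial* means at most a constant power of $d/\tau$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

## 3. Partitioning Approach

The algorithm grows a binary tree whose nodes are polyhedra, called *cells*. Let $\hat P$ be the empirical distribution of the $n$ training examples, and let $\hat P_K$ be $\hat P$ conditioned on a cell $K$. A cell is *small* if $\hat P(K)<\zeta'$. It is *pure* if one class has $\hat P_K$-mass below $\tau$.

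---
**Algorithm 1** Learning the scoring function.

1. Start with the cell $\mathbb R^d$.
2. For each cell that is neither small nor pure, compute candidate directions (Section 4). If one of them gives an admissible split (Section 3.2), split the cell and recurse. Otherwise call the cell *final*.
3. For each pair of misclassification costs in a grid, train SVMs on the final cells (Section 5).
4. Merge the resulting classifiers into one ranking (Section 5).

---

The parameters are chosen in the following order. First come constants: a gap $g$, weight levels $\alpha_1\ge\alpha_2>\dots>\alpha_{k+3}$ with $\alpha_1\le\frac1{16}$, and a degree $m$. They are fixed in Lemmas 6 and 8, without reference to the remaining parameters. Next we put
$$\rho=\min\Big\{\alpha_{k+3},\ \frac{g\tau}{8(k+2)}\Big\},\qquad D=\binom{d+m}{m},\qquad \Lambda=\frac{D}{c_1\rho^2}.$$
Lemma 2 then fixes inverse polynomials $\zeta,\zeta'$ and a polynomial bound $J$ on the depth. Last come an inverse polynomial $\eta\le\min\{\zeta,\rho^2/D\}$, small enough for Lemma 5, and the sample size $n$.

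By VC uniform convergence (Vapnik, 1998), a polynomial $n$ ensures the following with probability $1-\tau/3$:
$$\big|\hat P_K(Z=i,\,X\in E)-\Pr(Z=i,\,X\in E\mid X\in K)\big|\le\eta. \tag{2}$$
This holds for every $i$, every non-small intersection $K$ of at most $J$ halfspaces, and every Boolean combination $E$ of three polynomial inequalities of degree at most $2m$. We assume (2) throughout. A run that exceeds its time bound is aborted.

### 3.1. The Core of a Cell

Fix a cell $K$ that is neither small nor pure. Let $p_i=\Pr(Z=i\mid X\in K)$. Let $\mu_i$ be the law of $X$ given $Z=i$ and $X\in K$, with expectation $\mathbb E_i$ and variance $\operatorname{Var}_i$.

**Lemma 1.** *If $p_i\ge\rho$, there is a measure $\hat\mu_i$ such that $p_i\hat\mu_i$ is the restriction of $\hat P_K$ to a set of examples with $Z=i$, and the following hold.*

*(a) $|\hat\mu_i(E)-\mu_i(E)|\le2\rho$ for sets $E$ given by two inequalities of degree at most $2m$.*

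*(b) If $\deg P\le m$, then $P^2\le(D/\rho)\,\mathbb E_iP^2$ on the support of $\hat\mu_i$, and $\int P^2d\hat\mu_i\le2\,\mathbb E_iP^2$.*

*(c) If $0\le\omega\le1$ and $\int\omega\,d\hat\mu_i\ge\frac12$, then $\int\omega Q\,d\hat\mu_i\ge c_j\mathbb E_iQ$ for all polynomials $Q\ge0$ of degree at most $2j\le 2m$.*

*Proof.* Let $Q_i(x)=\max\{P(x)^2:\deg P\le m,\ \mathbb E_iP^2\le1\}$. This is the sum of squares of an orthonormal basis, so it has degree $2m$ and mean $D$. Keep the examples with $Z=i$ and $Q_i\le D/\rho$.

Markov's inequality and (2) give (a). The first part of (b) holds by definition. If $\mathbb E_iP^2=1$, integrating (2) over the level sets of $P^2$ gives $\int P^2d\hat\mu_i\le1+(D/\rho)(\eta/\rho)\le2$. For (c), the set $\{Q\le4c_j\mathbb E_iQ\}$ has $\hat\mu_i$-mass at most $\frac14$ by (L2) and (a). So at least $\frac14$ of $\omega\hat\mu_i$ lies outside it. □

We next remove extreme points, in the manner of Dunagan and Vempala (2004). Delete an example $x$ whenever some affine function $L$ satisfies $L(x)^2>\Lambda\int_{\text{remaining}}L^2\,d\hat P_K$, and repeat. This is a leverage score test. The surviving examples form the *core*.

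No example in the support of a $\hat\mu_i$ is ever deleted. Before the first such deletion, Lemma 1 would give
$$\int_{\text{remaining}}L^2\,d\hat P_K\ge\rho c_1\mathbb E_iL^2\ge L(x)^2/\Lambda .$$
The core therefore has $\hat P_K$-mass at least $1-(k+2)\rho\ge1-g\tau/8$.

Let $\nu$ be the uniform distribution on the core, and let $\nu_+,\nu_-$ be its class-conditional distributions. Within the cell we use coordinates in which $\nu$ has mean zero and identity covariance. Then
$$\sum_{p_i\ge\rho}p_i\hat\mu_i\le\nu\le2\hat P_K,\qquad |x|^2\le\Lambda\ \text{ on the core},\qquad \mathbb E_i(u\cdot x)^2\le\frac1{c_1p_i}. \tag{3}$$
The last bound holds for unit $u$ and $p_i\ge\rho$, by Lemma 1(c).

### 3.2. Admissible Splits

To each level $\alpha_l$, Lemma 2 assigns an integer $R_l\ge4$ depending only on $\alpha_l$ and $k$. Put $\delta_l=1/(4R_l)$ and $R_{\max}=\lceil2\sqrt\Lambda/\min_l\delta_l\rceil$. Splitting a cell by $F=\{v\cdot x\ge t\}$ is *admissible* in either of two cases.

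- **Label split.** $|\nu_+(F)-\nu_-(F)|\ge g$.
- **Scale split.** There are $l\le k+2$, an interval $I=[a-\ell,a]$ with $\ell>0$, and an integer $R\in[R_l,R_{\max}]$ such that $t=a+R\ell$,
$$\nu(v\cdot x\in I)\ge\alpha_l/4,\qquad\text{and}\qquad\max\{\nu_+(F),\nu_-(F)\}\ge R^{-3}.$$

A scale split exhibits a tail too heavy for the component that fills $I$. For a given $v$, both kinds of split can be found in polynomial time. It suffices to try intervals whose endpoints are projections of examples, since almost surely no hyperplane contains more than $d$ examples.

The next proof adapts the potential argument of Kearns and Mansour (1999). Our potential also includes the hidden components, and the algorithm never evaluates it.

**Lemma 2.** *The parameters can be chosen so that the tree has polynomial size, with a bound independent of $n$, and its small leaves have total $\hat P$-mass at most $\tau$.*

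*Proof.* Regard the $k$ components and the two classes as $k'=k+2$ *sources*. Define
$$m_j(K)=\hat P(K\cap\text{source }j)+\zeta\hat P(K),\qquad\Phi(K)=\prod_{j=1}^{k'}m_j(K)^{(1-\vartheta)/k'},$$
where $\zeta\le g\tau/8$ and $\vartheta\in(0,\frac12]$ is a constant. Suppose a split sends a fraction $a_j$ of $m_j(K)$ to $F$. The total potential of the two children, divided by $\Phi(K)$, is
$$\prod_ja_j^{(1-\vartheta)/k'}+\prod_j(1-a_j)^{(1-\vartheta)/k'}. \tag{4}$$
We show that this is at most 1.

In a label split, each class fraction $a_\pm$ is within $g/4$ of $\nu_\pm(F)$, so $|a_+-a_-|\ge g/2$. For $\vartheta=0$, the AM–GM inequality shows that (4) is strictly below 1 on this compact set. By continuity, it is at most 1 for some constant $\vartheta>0$.

In a scale split, some component $i$ has $\hat P_K(Z=i,\,v\cdot x\in I)\ge\alpha_l/(8k)$. By (2) and (1),
$$a_i\le\frac{8k}{\alpha_l}\big(C'e^{-R/C'}+\eta+\zeta\big),$$
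where $C'$ depends only on $\alpha_l$ and $k$. Also, one class has $a_y\ge R^{-3}/4$. So (4) is at most
$$a_i^{1/(2k')}+1-\frac{R^{-3}}{8k'},$$
which is at most 1 if $a_i\le(8k'R^3)^{-2k'}$. Choose $R_l$ so that the exponential term contributes at most half of this bound for all $R\ge R_l$. Then choose an inverse polynomial $\zeta$ so that the other terms contribute at most half for all $R\le R_{\max}$.

It follows that $\sum_{\text{leaves}}\Phi(K)\le\Phi(\mathbb R^d)\le2$. Since $\Phi(K)\ge\zeta\hat P(K)^{1-\vartheta}$, the small leaves have total mass at most $2(\zeta')^\vartheta/\zeta$. We take $\zeta'=(\tau\zeta/2)^{1/\vartheta}$.

Finally, each child receives an inverse polynomial fraction of its parent's mass, and only cells of mass at least $\zeta'$ are split. This bounds the size of the tree and, by induction from the root, its depth $J$. □

## 4. Efficient Search for Splits

We need to find directions in which a component is thin, and directions in which the data end abruptly. Neither kind need be visible in the covariance matrix. We first reweight the data so that they satisfy a Poincaré inequality. Under that inequality, both kinds of direction can be read off the cumulants.

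### 4.1. Reweighting Around a Component

Algorithm 2 is a variant of the multi-filter of Diakonikolas et al. (2018). Kothari and Steinhardt (2017) used Poincaré inequalities for a related purpose. For weights $\omega$ on the core, write $W=\int\omega\,d\nu$ and $T=\omega\nu/W$. The goal is
$$\operatorname{Var}_TP\le B_j\,\mathbb E_T|\nabla P|^2\qquad\text{whenever }\deg P\le j\le m, \tag{5}$$
which can be tested by an eigenvalue computation.

---
**Algorithm 2** Computing a list $\Omega_\alpha$ of weight functions.

Start with $\omega\equiv1$. If (5) holds, output $\omega$. Otherwise take a violating $P$, shift it to have $T$-median zero, and branch over three moves:

- *Shrink:* multiply $\omega$ by $1-P^2/\max_{\omega(x)>0}P(x)^2$.
- *Cut below:* set $\omega=0$ on $\{P\le0\}$.
- *Cut above:* set $\omega=0$ on $\{P\ge0\}$.

Drop branches with $W=0$ or with more than $h=\lceil\log_2(4/\alpha)\rceil$ cuts.

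---

**Lemma 3.** *Let $\alpha\in[\rho,\frac14]$ be a constant. There are $B_j$ and $B_j'$, depending only on $j,\alpha,k$, such that Algorithm 2 runs in polynomial time and has the following property. For each $i$ with $p_i\ge\alpha$, some $\omega\in\Omega_\alpha$ satisfies*
$$\int(1-\omega)\,d\hat\mu_i\le\alpha,\qquad W\ge\alpha/2,\qquad \mathbb E_T(u\cdot x)^{2j}\le B_j'\quad(|u|=1,\ j\le m).$$

It matters below that $B_j$ and $B'_j$ do not depend on $m$.

*Proof.* Each move sets another weight to zero. So there are at most $(2n+1)^h$ branches, each of length at most $n$.

We follow one branch, maintaining $\int(1-\omega)\,d\hat\mu_i\le\alpha$. This invariant implies $\int\omega\,d\hat\mu_i\ge\frac12$ and $W\ge\alpha/2$. Scale the violating polynomial so that $\int\omega|\nabla P|^2d\nu=1$. Then $\int\omega P^2d\nu>B_j$. Lemma 1(c) and (3) give $\mathbb E_i|\nabla P|^2\le1/(c_j\alpha)$, so (L3) gives
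$$\operatorname{Var}_iP\le\sigma_j^2:=\frac{C}{c_1c_j\alpha^2}.$$

Put $a=\sqrt{4h/\alpha}$. If $|\mathbb E_iP|>a\sigma_j$, cut the side that does not contain $\mathbb E_iP$. This at least halves $W$. By Lemma 1(b), it removes at most $2/a^2=\alpha/(2h)$ of $\hat\mu_i$.

Otherwise, shrink. In this case $\int P^2d\hat\mu_i\le4(1+a^2)\sigma_j^2$. With $B_j=8(1+a^2)\sigma_j^2/\alpha$, the loss in $\int\omega\,d\hat\mu_i$ is at most $\alpha/2$ times the loss in $W$.

All shrinking moves together therefore cost at most $\alpha/2$, and so do the first $h$ cuts. An $h$-th cut would leave $W\le\alpha/4$, contradicting the invariant. So the branch is never dropped.

For the moments, let $s=u\cdot x$. We have $\mathbb E_Ts^2\le2/\alpha$, and (5) gives $\mathbb E_Ts^{2j}\le(\mathbb E_Ts^j)^2+j^2B_j\mathbb E_Ts^{2j-2}$. The bounds follow by induction, since $j\le2j-2$ for $j\ge2$. □

### 4.2. Finding Thin and Bounded Directions

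The next lemma says that a variable whose cumulants indicate a Gaussian summand can have neither an atom nor an upper endpoint.

**Lemma 4.** *Fix $\alpha,t',\xi'>0$ and a sequence $(V_j)$. There is an integer $N\ge3$ such that no pair $(s,r)$ of centered random variables has all of the following properties.*

1. *$\operatorname{Var}s=1$, $\operatorname{Var}r=\operatorname{Cov}(r,s)\ge\xi'^2$, and $\mathbb Es^{2j},\mathbb Er^{2j}\le V_j$ for $j\le N$.*
2. *The joint cumulants of orders $3,\dots,N$ in which $r$ occurs once or twice have absolute value at most $1/N$.*
3. *There are at most $k$ laws $\mathcal L_i$ on $\mathbb R$ obeying (1) such that $\Pr(s\in I)\le\frac4\alpha\sum_i\mathcal L_i(I)+\frac1N$ for all intervals $I$.*
4. *Either $\Pr(s\in I)\ge\alpha/2$ for some interval of length $1/N$, or $\Pr(s>t')\le1/N$.*

*Proof.* Suppose there is such a pair for every $N$. Along a subsequence, the laws and all moments converge to those of a pair $(s,r)$ with $\operatorname{Var}r=\operatorname{Cov}(r,s)=\varrho>0$. The cumulants in property 2 vanish at every order. By property 4, either $s$ has an atom or $s\le t'$ almost surely.

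Pass to a further subsequence on which each $\mathcal L_i$ either tends to zero on all bounded intervals, or keeps mass bounded away from zero on a fixed bounded interval. In the second case, (1) gives uniform exponential tails. By property 3, the limit $s$ has exponential tails.

The functions $\varphi_j(\lambda)=\mathbb E\,r^je^{\lambda s}$, for $j=0,1,2$, are therefore analytic in a strip around the imaginary axis. The derivatives at zero of $\varphi_1/\varphi_0$ are the cumulants containing $r$ once. Those of $\varphi_2/\varphi_0-(\varphi_1/\varphi_0)^2$ are the cumulants containing $r$ twice. Hence, throughout the strip,
$$\varphi_1=\varrho\lambda\varphi_0,\qquad\varphi_2\varphi_0-\varphi_1^2=\varrho\varphi_0^2. \tag{6}$$
The first identity bounds the characteristic function of $s$ at frequency $u$ by $\mathbb E|r|/(\varrho|u|)$. This tends to zero, so $s$ has no atom.

If $s\le t'$, then (6) extends analytically to all $\lambda>0$. Under the law tilted by $e^{\lambda s}$, it gives $\operatorname{Cov}_\lambda(r,s)=(\varphi_1/\varphi_0)'=\varrho$ and $\operatorname{Var}_\lambda r=\varrho$. By Cauchy–Schwarz, $\operatorname{Var}_\lambda s\ge\varrho$. This variance is the derivative of $\mathbb E_\lambda s$, so $\mathbb E_\lambda s\ge\varrho\lambda$ for all $\lambda>0$. That contradicts $s\le t'$. □

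We turn this into an algorithm with a random tensor contraction, a device from tensor decomposition (Ma et al., 2016). It is followed by a search in a singular subspace, as in Diakonikolas et al. (2021).

**Lemma 5.** *Let $\alpha\in[\rho,\frac14]$, $t_0>0$ and $\xi\in(0,1]$ be constants. There is $q\in(0,\xi]$, depending only on these and $k$, such that the following holds once $m$ and $1/\eta$ exceed suitable constants. A random list of unit vectors can be computed in polynomial time with this property. Suppose $p_i\ge\alpha$, and let $w$ be a unit vector with*
$$\operatorname{Var}_i(w\cdot x)\le q^2\qquad\text{or}\qquad\nu(w\cdot x>t_0)\le q.$$
*Then, except with any prescribed inverse polynomial probability, the list contains a $v$ such that either $|v-w|\le\xi$, or $\nu(v\cdot x\in I)\ge\alpha/4$ for some interval $I$ of length $\xi$.*

*Proof.* We run the procedure below on every $\omega\in\Omega_\alpha$, and analyze it for the $\omega$ that Lemma 3 provides for component $i$.

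Let $\Sigma$ be the covariance of $T$, and list an eigenvector for its least eigenvalue. If this eigenvalue is at most $\xi^2/8$, Chebyshev's inequality and $W\ge\alpha/2$ give the second alternative. Otherwise all eigenvalues lie in $[\xi^2/8,\,2/\alpha]$. Put
$$z=\Sigma^{-1/2}(x-\mathbb E_Tx),\qquad w'=\frac{\Sigma^{1/2}w}{|\Sigma^{1/2}w|},\qquad\xi'=\frac{\xi^2\sqrt\alpha}{16}.$$
It suffices to find $v'$ within $2\xi'$ of $w'$. The normalization of $\Sigma^{-1/2}v'$ is then within $\xi$ of $w$.

*Choice of $q$.* In the coordinates $z$, inequality (5) holds with constants $8B_j/\xi^2$. Unit linear functions have $2j$-th moments at most $V_j=(32/\xi^2)^jB_j'$. Let $N$ be given by Lemma 4 with $t'=3(t_0+\sqrt{2/\alpha})/\xi$, and require $m\ge N$.

The variable $s=w'\cdot z$ has property 3 once $4\eta/\alpha\le1/N$, by (2) and $T\le(4/\alpha)\hat P_K$. It also has property 4 if $q$ is small enough. Indeed, if $\nu(w\cdot x>t_0)\le q$, then $T(s>t')\le2q/\alpha$. If $\operatorname{Var}_i(w\cdot x)\le q^2$, then $w\cdot x$ lies in an interval of length $8q$ with $T$-probability at least $\alpha(\frac{15}{16}-2\rho-\alpha)\ge\alpha/2$.

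*Cumulant bounds.* Let $\Gamma(\theta)=\log\mathbb E_Te^{\theta\cdot z}$ and $\kappa_j=\nabla^j\Gamma(0)$. We claim that, for $3\le j\le N$, the tensor $\kappa_j$ has operator norm bounded by a constant, both as a $d\times d^{j-1}$ matrix and as a $d^2\times d^{j-2}$ matrix. (For log-concave laws, the first bound appears in Bizeul et al., 2026.)

Let $A_j(z)=\nabla_\theta^je^{\theta\cdot z-\Gamma(\theta)}\big|_{\theta=0}$, and let $P_S=\langle S,A_j\rangle$ for a symmetric tensor $S$ of order $j$. For $j\ge1$, this polynomial has mean zero and satisfies $\partial_bP_S=jP_{S(e_b,\cdot)}$. Induction using (5) gives $\mathbb E_TP_S^2\le C_j|S|^2$ for constants $C_j$.

Differentiating $\nabla\Gamma=\mathbb E_T[z\,e^{\theta\cdot z-\Gamma}]$ gives $\kappa_{j+1}=\mathbb E_T[z\otimes A_j]$. Cauchy–Schwarz proves the first bound. For the second, differentiate
$$\nabla^2\Gamma=\mathbb E_T[z\otimes z\;e^{\theta\cdot z-\Gamma}]-\nabla\Gamma\otimes\nabla\Gamma$$
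$j\ge1$ times at zero. The first term, paired with a matrix $Q$ and a symmetric tensor $S$, is $\operatorname{Cov}_T(z^\top Qz,P_S)$. By (5), this is at most a constant times $|Q||S|$. The second term is a sum of at most $2^j$ Kronecker products of matrices covered by the first bound (or of $\kappa_1=0$ and $\kappa_2=\mathrm{Id}$), up to column permutations. This proves the claim.

*Random contraction.* Let $M(v)$ be the matrix with $d$ rows formed by placing $\kappa_3(v,\cdot),\dots,\kappa_N(v,\cdot)$ side by side. It has $d'\le Nd^N$ columns. By the claim and the symmetry of cumulants, there is a constant $\sigma$ with
$$|M(v)|\le\sigma|v|,\qquad\Big\|\sum_bM(e_b)M(e_b)^\top\Big\|\le\sigma^2,\qquad\Big\|\sum_bM(e_b)^\top M(e_b)\Big\|\le\sigma^2 .$$
For a standard Gaussian vector $G$, the last two bounds imply $\mathbb E\|M(G)\|\le\sigma\sqrt{2\log(d+d')}$ (Tropp, 2015, Theorem 4.1.1).

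Write $G=G_0w'+G'$ with $G'\perp w'$. By Jensen's inequality, $M(G')$ obeys the same expectation bound. Put $\beta=1/(3N)$ and $\lambda=\sigma\big(1+2\sqrt{2\log(d+d')}\big)/\beta$. The independent events
$$G_0\in[\lambda,\lambda+1]\qquad\text{and}\qquad\|M(G')\|\le2\sigma\sqrt{2\log(d+d')}$$
occur together with inverse polynomial probability, since $\lambda^2=O(\log 2d)$. When they do, $\|M(G)/\lambda-M(w')\|\le\beta$.

Let $U$ be spanned by the left singular vectors of $M(G)/\lambda$ with singular value above $2\beta$. On the event above, $M(w')$ has at least $\dim U$ singular values above $\beta$, so $\dim U\le\sigma^2/\beta^2$. The component $u$ of $w'$ orthogonal to $U$ satisfies $|u^\top M(w')|\le3\beta=1/N$. Thus $r=u\cdot z$ has property 2, and $\operatorname{Var}r=\operatorname{Cov}(r,s)=|u|^2$. Lemma 4 forces $|u|<\xi'$.

A $\xi'$-net of the unit ball of $U$ has constant size, and it contains the required $v'$. We list these nets, mapped back to the coordinates $x$, for polynomially many independent $G$. Trials in which $\dim U>\sigma^2/\beta^2$ are skipped. □

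### 4.3. Cells Without an Admissible Split

Set
$$\alpha_1=\min\{1/k,\ \epsilon/16\},\qquad B_0=8+64R_1^2,\qquad t_0=\sqrt{2B_0/\epsilon},\qquad\xi_l=\frac{\alpha_l\delta_l}{8B_0}.$$
Let $q_l$ be the constant of Lemma 5 for $(\alpha_l,t_0,\xi_l)$. The *candidate directions* of a cell are the following unit vectors and their negatives:

- the lists of Lemma 5 for $l\le k+2$;
- a top eigenvector of each of $\mathbb E_{\nu_+}xx^\top$ and $\mathbb E_{\nu_-}xx^\top$;
- the direction of $\mathbb E_{\nu_+}x-\mathbb E_{\nu_-}x$, if this vector is non-zero.

Write $fp(H)$ and $fn(H)$ for the two error probabilities under $\nu$.

**Lemma 6.** *There are constants $g,e_0\in(0,1)$, independent of $\alpha_2,\alpha_3,\dots$ and $m$, such that with probability $1-\tau/3$ every final cell has the following properties.*

*(a) If $l\le k+2$ and $p_i\ge\alpha_l$, then $\operatorname{Var}_i(w\cdot x)>q_l^2$ for all unit $w$.*

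*(b) Every halfspace $H$ satisfies at least one of*
$$fp(H)\ge e_0,\qquad fn(H)\ge e_0,\qquad\nu_+(H)<\epsilon/2,\qquad\nu_-(H^c)<\epsilon/2.$$

*Proof.* In each cell where a claim fails, fix one witness before the candidates are drawn. By a union bound over the tree, we may assume that Lemma 5 succeeds for each witness to which it applies. Now consider a final cell.

*Consequences of having no scale split.* Let $v$ be a candidate. Suppose $\nu(v\cdot x\in I)\ge\alpha_l/4$ for an interval $I$ of length $\ell\ge\delta_l$. On the core, $\operatorname{dist}(v\cdot x,I)\le R_{\max}\ell$. For each integer $R\ge R_l$, each class has mass below $2R^{-3}$ at distance $R\ell$ or more. Therefore
$$\mathbb E_{\nu_\pm}\operatorname{dist}(v\cdot x,I)^2\le\ell^2\Big(R_l^2+\sum_{R\ge R_l}\frac{2(2R+1)}{R^{3}}\Big)\le2R_l^2\ell^2 .$$
For $\ell=\delta_l$, this contradicts $\operatorname{Var}_\nu(v\cdot x)=1$. Hence
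$$\nu(v\cdot x\in I)<\alpha_l/4\quad\text{for all candidates }v\text{ and all intervals }I\text{ of length }\delta_l. \tag{7}$$
This excludes the second alternative of Lemma 5. Taking instead $l=1$, $I=[-2,2]$, and the top eigenvectors gives $\mathbb E_{\nu_\pm}(u\cdot x)^2\le B_0$ for all unit $u$. So, under each of $\nu$, $\nu_+$ and $\nu_-$,
$$\Pr\big(|(v-w)\cdot x|>\delta_l/4\big)\le\alpha_l/4\qquad\text{whenever }|v-w|\le\xi_l. \tag{8}$$

*Proof of (a).* For a witness $w$, the projection $w\cdot x$ has $\nu$-mass at least $\alpha_l/2$ in an interval of length $8q_l\le\delta_l/2$. Lemma 5 gives a candidate within $\xi_l$ of $w$. Then (8) contradicts (7).

*Proof of (b).* Let the witness be $H=\{w\cdot x\ge t\}$, or its open version, with $|w|=1$. By symmetry between the classes, assume that the positives are the minority, so that $\nu_-\le2\nu$. Since $\nu_+(H)$ and $\nu_-(H^c)$ are both at least $\epsilon/2$, we have $|t|\le t_0$.

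Suppose first that $\nu(H)\le q_1$. Lemma 5, applied with the heaviest component, gives a candidate $v$ within $\xi_1$ of $w$. Let $F=\{v\cdot x\ge t-\delta_1/4\}$. By (7) and (8),
$$\nu_+(F)\ge\frac\epsilon2-\frac{\alpha_1}4,\qquad\nu_-(F)\le2\Big(\frac{\alpha_1}4+\frac{\alpha_1}4+q_1\Big)\le\frac{3\alpha_1}2 .$$
These differ by at least $\epsilon/4$. So $F$ is a label split if $g\le\epsilon/4$.

Suppose now that $\nu(H)>q_1$, and take $e_0\le q_1/2$. The positives then have mass at least $q_1/2$, so both $\nu_+(H^c)$ and $\nu_-(H)$ are at most $2e_0/q_1$. Let $s=w\cdot x$. Applying (a), (L1), and Lemma 1(a) to the heaviest component gives $\mathbb E_\nu|s-t|\ge b_0:=q_1/(16Ck)$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E_{\nu_+}s-\mathbb E_{\nu_-}s&=\mathbb E_{\nu_+}|s-t|+\mathbb E_{\nu_-}|s-t|-2\mathbb E_{\nu_+}(t-s)_+-2\mathbb E_{\nu_-}(s-t)_+\\&\ge b_0-4\sqrt{2e_0/q_1}\,\big(\sqrt{B_0}+t_0\big).\end{aligned}$$
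Choose $e_0$ so that this is at least $b_0/2$. The class means differ by at least as much along the candidate $v$ that joins them. For any $a>0$, integrating tail probabilities gives
$$\frac{b_0}2\le2a\max_u\big|\nu_+(v\cdot x\ge u)-\nu_-(v\cdot x\ge u)\big|+\frac{2B_0}a .$$
With $a=8B_0/b_0$, the maximum is at least $b_0^2/(64B_0)$.

Set $g=\min\{\epsilon/4,\ b_0^2/(64B_0)\}$. In both cases the cell has a label split, so it is not final. □

## 5. SVMs on the Final Cells Match Every Linear Rule

On a final cell, a linear rule either is nearly matched by a constant rule, or makes many errors of at least one type. In the latter case we can afford a small approximation error of that type only. One-sided polynomial approximation provides this, as in reliable learning (Kanade & Thaler, 2014). The next lemma is a standard sandwiching result (cf. Kane et al., 2013).

**Lemma 7.** *For all $A,\beta>0$ there is a finite family of univariate polynomials with the following property. For every $t$, it contains $P^-$ and $P^+$ such that $P^-\le1_{(t,\infty)}\le1_{[t,\infty)}\le P^+$ and*
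$$\int(P^+-P^-)^2\,Ae^{-|s|/A}\,ds\le\beta^2.$$

*Proof.* Ramps on a finite grid, together with the constants 0 and 1, give such a family of bounded continuous functions, with $\beta/2$ in place of $\beta$. Let $\phi$ be one of them, and let $\delta>0$.

By Bernstein's weighted approximation theorem (see Lubinsky, 2007), some polynomial $P$ satisfies $|P-\phi|\le\delta\cosh(s/4A)$ on $\mathbb R$. The Taylor polynomials of $\cosh(s/4A)$ increase to it, uniformly on compact sets, and $P-\phi$ grows polynomially. So one of them, $Q$, satisfies $|P-\phi|\le2\delta Q$ everywhere. The polynomials $P\pm2\delta Q$ enclose $\phi$ and differ from it by at most $3\delta\cosh(s/4A)$. It remains to take $\delta$ small. □

Fix costs $\gamma=(\gamma_+,\gamma_-)\in[0,1]^2$, and let the cost of a classifier be $\gamma_+fn+\gamma_-fp$. On each final cell we solve the following problem.

**Optimization Problem 1.** (Cell SVM)
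$$\min_{\deg P\le m}\quad\gamma_+\int_{y=+1}\omega_+\,(1-P)_+\,d\nu\;+\;\gamma_-\int_{y=-1}\omega_-\,(P)_+\,d\nu$$

Here $(\omega_+,\omega_-)$ is $(1,\omega)$ or $(\omega,1)$. The weight $\omega$ ranges over the pointwise maxima of at most $k$ members of $\Omega_{\alpha_l}$, for $l\le k+2$. We restrict the coefficients of $P$ to a ball of polynomial radius that contains the polynomials $P^\pm(w\cdot x)$ used below. Since $|x|^2\le\Lambda$, the subgradient method reaches accuracy $\tau$ in polynomial time.

Among all threshold rules on all these solutions, and the two constant rules, we keep the classifier of least cost. The weights are used only in training, so this classifier is a polynomial threshold rule.

**Lemma 8.** *The constants $\alpha_2,\dots,\alpha_{k+3}$ and $m$ can be chosen so that the following holds on every final cell satisfying Lemma 6. For every halfspace $H$, the selected classifier costs at most $1+\epsilon$ times the cost of $H$, plus $\tau$.*

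*Proof.* Let $\beta=\epsilon e_0/4$ and $\alpha_2=\min\{\alpha_1,\beta\}$. Suppose $\alpha_l$ has been chosen. By (3), Lemma 6(a), and (L1), there is a constant $A$ such that all unit projections of components with $p_i\ge\alpha_l$ have density at most $Ae^{-|s|/A}$. Take the family of Lemma 7 for $A$ and $\beta/2$.

For $P^\pm$ in this family and $|w|=1$, write $Q(x)=(P^+-P^-)(w\cdot x)$. The moment bounds of Lemma 3 at level $\alpha_l$ give $\mathbb E_TQ^2\le C_l$, where $C_l$ does not depend on later levels or on $m$. Choose $\alpha_{l+1}<\alpha_l$ with
$$(k+2)\alpha_{l+1}\le\min\{\beta,\ \beta^2/(kC_l)\}.$$
When all levels are fixed, take $m$ larger than the degrees in these families and the degrees required by Lemma 5.

In a given cell, one of the $k+1$ intervals $[\alpha_{l+1},\alpha_l)$ with $2\le l\le k+2$ contains no $p_i$. Fix such an $l$, and call component $i$ *heavy* if $p_i\ge\alpha_l$. Let $\omega$ be the maximum of the weights that Lemma 3 provides for the heavy components. The remainder $\nu'=\nu-\sum_{\text{heavy}}p_i\hat\mu_i$ is a non-negative measure of mass at most $(k+2)\alpha_{l+1}$. Therefore
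$$\int(1-\omega)\,d\nu\le\alpha_l+(k+2)\alpha_{l+1}\le2\beta. \tag{9}$$

Let $P^-(w\cdot x)\le1_H\le P^+(w\cdot x)$ be the sandwich for $H$, with gap $Q\ge0$. For heavy $i$, Lemma 1 and Cauchy–Schwarz give $\int Q\,d\hat\mu_i\le\beta$. Since $\int\omega Q^2d\nu\le kC_l$, Cauchy–Schwarz also gives $\int\omega Q\,d\nu'\le\beta$. Thus
$$\int\omega Q\,d\nu\le2\beta. \tag{10}$$

We now go through the cases of Lemma 6(b). Suppose $fp(H)\ge e_0$, and use the weights $(1,\omega)$. We have $(1-P^+)_+\le1-1_H$ and $(P^+)_+\le1_H+Q$. By (10), the optimal value is at most $\gamma_+fn(H)+\gamma_-(fp(H)+2\beta)$.

Threshold the computed $P$ at a uniformly random point of $(0,1)$. A positive example is misclassified with probability at most $(1-P)_+$. A negative example is misclassified with probability at most $\omega(P)_++(1-\omega)$. By (9), some threshold has cost at most
$$\gamma_+fn(H)+\gamma_-\big(fp(H)+4\beta\big)+\tau .$$
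This suffices, because $4\beta\le\epsilon\,fp(H)$. The case $fn(H)\ge e_0$ is symmetric, using $P^-$ and the weights $(\omega,1)$.

If $\nu_+(H)<\epsilon/2$, the all-negative rule has no false positives, and its false negative mass is at most $fn(H)/(1-\epsilon/2)\le(1+\epsilon)fn(H)$. If $\nu_-(H^c)<\epsilon/2$, the all-positive rule works in the same way. □

*Proof of Theorem 1.* Let $\mathrm{cost}_\gamma$ denote cost under $\hat P$. Define a classifier $\hat H_\gamma$ by using the selected rule on each final cell and the majority class on all other leaves. Small leaves, pure leaves, examples outside the cores, and optimization error each contribute at most $\tau$. By Lemmas 2 and 8, every halfspace satisfies
$$\mathrm{cost}_\gamma(\hat H_\gamma)\le(1+\epsilon)\,\mathrm{cost}_\gamma(H)+4\tau .$$

We compute $\hat H_\gamma$ for the cost pairs $(1,(1+\epsilon)^{-j})$ and $((1+\epsilon)^{-j},1)$ with $0\le j\le\lceil\log_{1+\epsilon}(1/\tau)\rceil$. Every $\gamma\ge0$ with largest entry 1 has a grid point $\gamma'$ with $\gamma\le\gamma'\le(1+\epsilon)\gamma+\tau$ in each entry. For this grid point,
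$$\mathrm{cost}_\gamma(\hat H_{\gamma'})\le(1+\epsilon)^2\,\mathrm{cost}_\gamma(H)+6\tau. \tag{11}$$

Partition $\mathbb R^d$ into *bins* according to the joint predictions of these $O(\log(1/\tau))$ classifiers. Refine the partition by empirical quantiles of the first coordinate $x_1$, so that each bin has $\hat P$-mass at most $2\tau$. There are polynomially many bins.

The empirical error pairs of fractional unions of bins form a compact convex set, which contains the pair of each $\hat H_{\gamma'}$. By (11) and the separating hyperplane theorem, for each $H$ some fractional union has both errors at most $(1+\epsilon)^2$ times those of $H$, plus $6\tau$.

Number the bins in order of decreasing empirical fraction of positives, with empty bins last. By the Neyman–Pearson lemma, every fractional union is dominated by an initial segment with at most one fractional bin. Dropping that bin adds at most $2\tau$ to the false negatives. Now define
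$$f(x)=-(\text{number of the bin containing }x)+\tfrac14\arctan x_1 .$$
Every initial segment has the form $\{f>t\}$, and $f(X)$ has no atoms.

A union of bins is described by polynomially many inequalities of degree at most $m$ and polynomially many bits, with bounds independent of $n$. For a large enough polynomial $n$, with probability $1-\tau/3$, the empirical errors of all such sets and of all halfspaces are within $\tau$ of their true values. This proves the claim with factor $(1+\epsilon)^2$ and additive term $13\tau$. Rescaling $\epsilon$ and $\tau$ completes the proof. □

## 6. Guarantees for Particular Measures

The same $f$ serves all measures. Only the threshold changes, and it can be selected on a polynomial holdout sample. Below, $H$ is any halfspace and $\epsilon\le\frac13$. Choosing $\tau$ small relative to $\pi(1-\pi)$ keeps the running time polynomial in the class imbalance.

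**Losses computed from the contingency table.** If $\Delta(FP,FN)$ is non-decreasing in both arguments, some threshold has loss at most
$$\Delta\big((1+\epsilon)FP(H)+\tau,\ (1+\epsilon)FN(H)+\tau\big),$$
with the arguments capped at $1-\pi$ and $\pi$. Error rate and all linear cost models are special cases. The exponent of the running time does not depend on the costs.

**$F_1$-Score.** Let $e=FP(H)+FN(H)$ and $TP=\pi-FN(H)$, so that $1-F_1(H)=e/(e+2TP)$. The matching threshold has at most $\bar e=(1+\epsilon)e+2\tau$ errors, and true positive mass $TP'\ge TP-\epsilon e-\tau$. Its loss is at most $\bar e/(\bar e+2TP')$. Since $\bar e+2TP'\ge(1-\epsilon)(e+2TP)$ and $e+2TP\ge\pi$,
$$1-F_1\le(1+3\epsilon)\big(1-F_1(H)\big)+3\tau/\pi .$$

**Precision and recall at a fixed depth.** Choose the threshold set of $f$ that has the same probability as $H$. It is either a subset or a superset of the set in Theorem 1, so it inherits one of the two bounds. Its true positive mass is therefore at least
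$$TP-\epsilon\max\{FP(H),FN(H)\}-\tau .$$
At the Precision/Recall Break-Even Point we have $FP(H)=FN(H)$, which gives
$$1-PRBEP\le(1+\epsilon)\big(1-PRBEP(H)\big)+\tau/\pi .$$

**ROCArea.** Let $\psi_f(u)$ be the least false negative rate among thresholds of $f$ with false positive rate at most $u$. Then $1-ROCArea(f)=\int_0^1\psi_f$. For every linear score $w\ne0$, Theorem 1 gives
$$\psi_f\Big((1+\epsilon)u+\frac\tau{1-\pi}\Big)\le(1+\epsilon)\psi_w(u)+\frac\tau\pi .$$
Integrating over $u$ yields
$$1-ROCArea(f)\le(1+\epsilon)^2\big(1-ROCArea(w)\big)+\frac{2\tau}{\pi(1-\pi)} .$$

## 7. Conclusions

For mixtures of a fixed number of log-concave distributions and arbitrary labels, one ranking learned in polynomial time approximates both error types of every linear rule. This gives guarantees on the multivariate measures themselves, including under strong class imbalance.

The result concerns computational complexity and is not yet a practical method. The exponent comes from a compactness argument, and we give no explicit bound on it. Under standard lattice assumptions it must grow as $\epsilon\to0$, even for one Gaussian (Diakonikolas et al., 2023). The learned function is not linear. It remains open whether a list of linear rules can be found with the same guarantee, and whether the dependence on the number of components can be made polynomial.
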